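# Testing goodness-of-fit via rate distortion when the source is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of size $n$ are to be compared. Both come from an unknown set that can be coded with rate $d\ln(1/D)$ at every maximal distortion $D\le 1$. For data in $\ell_p$ or $L_p[0,1]$, with $d>0$ and $1\le p<\infty$ fixed, we prove that the smallest Wasserstein distance detectable in the worst case is $n^{-\min(1/2,\,\alpha_p/d)+o(1)}$. Here $\alpha_p=3/2$ for $p\le2$, $\alpha_p=1+1/p$ for $2\le p\le4$, and $\alpha_p=5/4$ for $p\ge4$. The optimal tests compress the data with codebooks drawn from the data. In every complete separable metric space, a displacement of a fixed fraction of the mass by $n^{-a}$ can be detected if $a<5/(4d)$. In $C[0,1]$ this exponent cannot be improved.

**Keywords:** Goodness-of-fit, Mazur map, minimax rate, rate distortion, two-sample test, Wasserstein distance.

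## I. Introduction

Harremoës [1] proposed to let a distortion function take over the role of the bins in a test of fit. Data and null hypothesis are compressed by the same Markov kernel, and the results are compared. His kernel is computed from the null distribution.

Among the obstacles to applying rate distortion theory, he mentions that the source may be unknown. This obstacle arises in testing whenever the null hypothesis is a simulator or a reference data set, so that the code must be built from observations. Efficient tests use far more bins than observations, and most of the required codewords are never seen.

We determine the price of this ignorance, at the level of exponents, for sources on sets of bounded covering dimension in $L_p$, $1\le p<\infty$. The covering numbers alone do not give the answer. The norm of the surrounding space matters too, with transitions at $p=2$ and $p=4$.

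## II. Known and unknown bins

Let $\Omega$ be a complete separable metric space, with its metric $\operatorname{dist}$ as distortion function. We observe $n$ iid points from $P$ and, independently, $n$ from $Q$. The null hypothesis is $P=Q$. The Wasserstein distance $W(P,Q)$ is the least mean distortion of a coupling of $P$ and $Q$.

The pair $(P,Q)$ is *$d$-compressible* if both distributions are concentrated on a set $S$ that, for every $D\in(0,1]$, is covered by at most $D^{-d}$ closed balls of radius $D$. The centres form a code of rate at most $d\ln(1/D)$. For $D\le2$, every subset of $S$ splits into at most $(2/D)^d$ pieces of diameter at most $D$. After rescaling, any Lipschitz image of a $d$-dimensional cube is such a set. The test does not know $S$.

Let $\varepsilon_n$ be the infimum of those $\varepsilon$ for which some randomized test distinguishes $P=Q$ from $W(P,Q)\ge\varepsilon$, with both error probabilities at most $1/3$ on all $d$-compressible pairs.

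Earlier work gives the following worst-case rates, up to logarithms. If $Q$ and $S$ are known, the rate is $n^{-\min(1/2,2/d)}$ [2]. If only $S$ is known, it is $n^{-\min(1/2,3/(2d))}$ [3], [4]. These tests use bins adapted to $S$. The Wasserstein distance between the empirical distributions needs no bins and guarantees $n^{-\min(1/2,1/d)}$ in every space; see [5]. Tests for data of low intrinsic dimension in Euclidean space are studied in [6]–[8], under smoothness assumptions or with a known atlas.

**Theorem 1.** *Fix $d>0$ and $1\le p<\infty$, and let $\Omega$ be $\ell_p$ or $L_p[0,1]$. Then*
$$
\varepsilon_n=n^{-\min(1/2,\ \alpha_p/d)+o(1)},\qquad
\alpha_p=\begin{cases}3/2,&1\le p\le2,\\ 1+1/p,&2\le p\le4,\\ 5/4,&4\le p<\infty.\end{cases}
$$

The second result concerns excess distortion. Call $P$ and $Q$ *$(\varepsilon,\eta)$-separated* if every coupling has distortion at least $\varepsilon$ with probability at least $\eta$.

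**Theorem 2.** *Fix $d>0$, $a>0$ and $0<\eta<1$. Among $d$-compressible pairs, consider testing $P=Q$ against $(n^{-a},\eta)$-separation.*

1. *If $a<5/(4d)$, then in every $\Omega$ there are tests, using only distances between observations, whose error probabilities tend uniformly to zero.*
2. *If $a>5/(4d)$ and $\Omega$ is $C[0,1]$, or $\ell_p$ or $L_p[0,1]$ with $4\le p<\infty$, then for any tests the two worst-case error probabilities sum to at least $1-o(1)$.*

The tests that we construct have vanishing type I error for all $P=Q$, compressible or not.

We write $A\lesssim B$ if $A\le(\ln n)^CB$ for large $n$. All constants may depend on the fixed parameters, but not on $P$ or $Q$. Logarithmic factors do not change the exponents, so our tests may use $\lesssim n$ observations. Put
$$
\mu=\frac{P+Q}2,\qquad \sigma=\frac{P-Q}2,\qquad \Delta(k)=k^{1/2}n^{-3/4}+k^{1/4}n^{-1/2}.
$$
We can sample from $\mu$, and $|\sigma|\le\mu$. The function $\Delta$ is concave.

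An *encoder* is a Markov kernel $\Psi$ from $\Omega$ to a countable alphabet. It is *revealing* if some finite set $G$ of letters satisfies
$$
\sum_{z\in G}|\Psi\sigma(z)|>\Delta(|G|).
$$

**Lemma 3.** *Given $n^{O(1)}$ encoders and $O(n\ln^2n)$ fresh observations, there is a test that rejects with probability $o(1)$ if $P=Q$, and with probability $1-o(1)$ if some encoder is revealing.*

*Proof.* By [9], equality of two unknown distributions on $k$ letters can be tested against $\ell_1$-distance at least $\delta$, with errors at most $1/3$, from $O(\max(k^{2/3}\delta^{-4/3},k^{1/2}\delta^{-2}))$ observations. For $2k$ letters and $\delta=\Delta(k)/12$ this is $O(n)$. A majority vote over $\lceil\ln^2n\rceil$ batches makes the errors smaller than every power of $1/n$.

For each encoder and each power of two $k\le2n^{3/2}$, draw $\lceil\ln n\rceil$ independent uniformly random maps of the alphabet into $\{1,\dots,k\}\times\{0,1\}$. Apply the test above after each map, and reject if any test rejects. A union bound gives the level.

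Suppose that $G$ witnesses a revealing encoder. Then $|G|\le n^{3/2}$, and we take $|G|\le k<2|G|$. A letter $z\in G$ shares its first coordinate with no other letter of $G$ with probability at least $1/e$. Given all other choices, with probability at least $1/2$ its second coordinate makes the two signed masses at that first coordinate differ by at least $|\Psi\sigma(z)|$.

Since $1/(2e)>1/6$, with probability at least $1/12$ the letters having both properties carry at least $1/12$ of the sum over $G$. The images of $P$ and $Q$ are then at distance at least $\Delta(k)/12$. ∎

## III. A rate distortion test in $L_p$

In this section and the next, $r=\max(p,2)$ and $\beta=p/r$. An observation will be described by a nearby codeword and a quantized residual. The residual is first mapped to Hilbert space. For $p>2$ we use the Mazur map, which has a similar role in nearest neighbour search [10].

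**Lemma 4.** *There are a map $\Phi$ from $\Omega$ to a Hilbert space and pseudometrics $\omega_\zeta$, $\zeta>0$, such that, with $C=C(p)$,*
$$
\|\Phi x-\Phi x'\|\le C(\|x\|+\|x'\|)^{r/2-1}\|x-x'\|^\beta,\tag{1}
$$
$$
\|x-x'\|-\zeta\le\omega_\zeta(x,x')\le\|x-x'\|,\tag{2}
$$
$$
\omega_\zeta(x,x')\le C\zeta^{1-r/2}\|\Phi x-\Phi x'\|^{1/\beta}.\tag{3}
$$

*Proof.* For $p\le2$, Schoenberg's theorem [11] gives a map with $\|\Phi x-\Phi x'\|=\|x-x'\|^{p/2}$. Take $\omega_\zeta$ to be the norm distance.

For $p>2$, put $\Phi x=\operatorname{sgn}(x)|x|^{p/2}\in L_2$. The mean value theorem and Hölder's inequality give (1). For $\|w\|\le1$ define
$$
\lambda_w(x)=\int\operatorname{sgn}(wx)\,|w|^{p-1}\big(|x|-\tfrac{\zeta}{2}|w|\big)_+,
\qquad
\omega_\zeta(x,x')=\sup_{\|w\|\le1}|\lambda_w(x)-\lambda_w(x')|.
$$
Each $\lambda_w$ is 1-Lipschitz and differs by at most $\zeta/2$ from $x\mapsto\int\operatorname{sgn}(w)|w|^{p-1}x$. These functionals form the dual unit ball, which proves (2).

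As a function of $x$, the integrand varies only where $|x|\ge\zeta|w|/2$. There the scalar Mazur map has derivative at least $(\zeta|w|/2)^{p/2-1}$. Hence
$$
|\lambda_w(x)-\lambda_w(x')|\le(\zeta/2)^{1-p/2}\int|w|^{p/2}|\Phi x-\Phi x'|,
$$
and Cauchy–Schwarz gives (3). ∎

The class of compressible pairs grows with $d$, so for the upper bound in Theorem 1 we may assume $d\ge2\alpha_p$. Put $\varepsilon=n^{-\alpha_p/d}\ge n^{-1/2}$ and fix a small $\gamma>0$. The *scales* are the numbers $\rho=2,2n^{-\gamma},2n^{-2\gamma},\dots$ that are at least $\varepsilon$. There are boundedly many. At scale $\rho$, put $v=\rho/\varepsilon\le2\sqrt n$ and
$$
R=\begin{cases}\max(\rho,(v/n)^{1/d}),&p<4,\\ \rho,&p\ge4,\end{cases}
\qquad \Lambda=(R/\rho)^{r/2-1},\qquad h_0=\min(1,nR^d/v).
$$
Thus $h_0=1$ for $p<4$, and $h_0=\min(1,n^{-1/4}v^{d-1})$ for $p\ge4$.

*The codeword.* Draw a codebook $Y_1,\dots,Y_n$ from $\mu$. We use the exponential kernel of rate distortion theory, with an erasure symbol $0$:
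$$
K_0=1,\qquad K_i(x)=e^{-\|x-Y_i\|/R},\qquad \psi_i=\frac{K_i}{K_0+\dots+K_n}.
$$
As in [12], the kernel is realized with common randomness. Draw independent standard exponential variables $\tau_0,\dots,\tau_n$ and let $i(x)$ minimize $\tau_i/K_i(x)$. Given the codebook, $i(x)=i$ with probability $\psi_i(x)$.

*The residual.* Put $\Phi_i(x)=R^{1-r/2}\Phi(x-Y_i)$. We quantize it by a random projection and a random grid, as in [13], [14]. Let $\Gamma$ consist of $m=\lceil\ln^2n\rceil$ independent, measurable isonormal Gaussian processes on the Hilbert space. Let
$$
\delta_j=2^{-j/\beta}\rho/\Lambda,\qquad 0\le j\le J,
$$
where $J$ is the last index with $\delta_J\ge\varepsilon/\Lambda$. Take nested cubic grids in $\mathbb R^m$ with sides $\delta_j^\beta(\ln n)^{r+2}$ and a common uniform shift.

Encoder $j$ outputs an erasure if $i(x)=0$. Otherwise it outputs $i(x)$ and the cube of grid $j$ containing $\Gamma\Phi_{i(x)}(x)$.

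*The test.* At each scale draw $\lceil\ln n\rceil$ codebooks. For each codebook make $n^3$ independent draws of the remaining randomness. Apply Lemma 3 to all the resulting encoders.

## IV. The power of the test

We prove the upper bound in Theorem 1.

*Step 1: Reductions.* We may assume $|S|\le2n^3$. Indeed, replace $P$ and $Q$ by the empirical distributions of $n^3$ imaginary observations each. Resampling $\lesssim n$ points repeats an index with probability $o(1)$, so the unconditional law of the data changes by $o(1)$. Chebyshev's inequality, applied to an optimal Lipschitz function in Kantorovich duality, shows that $W$ decreases by at most $1/n$ with probability $1-o(1)$.

Call a codebook *quiet* if, given the codebook, the probability that one of its $J+1$ encoders is revealing is at most $n^{-2}$. Let $\mathcal E$ be the event that the codebook is quiet. If $\Pr(\mathcal E)<1/2$ at some scale, the test rejects with probability $1-o(1)$. Assume therefore that $\Pr(\mathcal E)\ge1/2$ at every scale.

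Define
$$
N(\rho)=\sup\{\sigma(f):\ f:S\to[0,\rho]\text{ is 1-Lipschitz}\}.
$$
With $\rho'=\rho n^{-\gamma}$, we shall prove that at every scale
$$
N(\rho)\lesssim n^{\gamma r}\varepsilon+N(\rho').\tag{4}
$$
Since $W=2N(2)$ and $N(\rho')\le\rho'$, boundedly many iterations give $W\lesssim n^{\gamma r}\varepsilon$. So the test detects $W\ge n^{2\gamma r}\varepsilon$, which suffices because $\gamma$ is arbitrary.

*Step 2: Quiet codebooks reach most points.* Put
$$
h(x)=E\Big[1_{\mathcal E}\sum_{i\ge1}\psi_i(x)\Big].
$$
Every $\ln\psi_i$ is $2/R$-Lipschitz, and hence so is $\ln h$. We claim that $A=\{h<h_0/128\}$ satisfies
$$
\mu(A)\le2^{d+1}/v.\tag{5}
$$

Suppose not. Split $A$ into at most $(2/R)^d$ pieces of diameter at most $R$, and discard those of mass below $R^d/v$. At least half of the mass remains. A remaining piece, of mass $a_c$, contains a codeword with probability $p_c\ge h_0/2$.

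Let $V$ be the total mass of the remaining pieces that contain a codeword. Then $EV\ge h_0\mu(A)/4\ge n^{-3/4}/4$. The events of containing a codeword are negatively correlated, so
$$
\operatorname{Var}V\le\sum_ca_c^2p_ce^{-na_c}\le EV/n.
$$
Thus $\mathcal E\cap\{V\ge EV/2\}$ has probability at least $1/4$ for large $n$. On a piece containing a codeword, $\sum_{i\ge1}\psi_i\ge1/(1+e)>1/4$. It follows that $\int_Ah\,d\mu\ge h_0\mu(A)/128$, contradicting the definition of $A$.

*Step 3: Decomposing a Lipschitz function.* Let $f$ be as in the definition of $N(\rho)$. The functions
$$
\chi_l=(1-|l+\ln h|)_+,\qquad l=0,1,\dots,
$$
sum to one. Those with $e^{1-l}<h_0/128$ vanish outside $A$. By (5), their total contribution to $\sigma(f)$ is $O(\rho/v)=O(\varepsilon)$.

There are $O(\ln n)$ other indices. Fix one and put
$$
t=e^{1-l},\qquad T=\{\chi_l>0\},\qquad F=f\chi_l/h.
$$
On $T$ we have $e^{-2}t<h<t$. Therefore $0\le F\le e^2\rho/t$, and $F$ is $L$-Lipschitz with $L=O(1/t)$, because $\rho\le R$. For $i\ge1$ define
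$$
F_i(x)=\min_{x'\in S}\big[F(x')+L\,\omega_{\rho'}(x-Y_i,x'-Y_i)\big].
$$
By (2), $F_i$ is $L$-Lipschitz, $F_i\ge0$, and $0\le F-F_i\le L\rho'1_T$. We have
$$
f\chi_l=E\Big[1_{\mathcal E}\sum_{i\ge1}\psi_iF_i\Big]+g,
\qquad
g=E\Big[1_{\mathcal E}\sum_{i\ge1}\psi_i(F-F_i)\Big].\tag{6}
$$

The remainder satisfies $0\le g\le tL\rho'=O(\rho')$ and vanishes outside $T$. If $x\in T$ and $\|x-x'\|=z\le\rho'$, then
$$
|g(x)-g(x')|\le h(x)\big[2Lz+L\rho'(e^{2z/R}-1)\big]=O(z).
$$
For $z>\rho'$ the same estimate follows from the bound on $g$. Hence $\sigma(g)\le CN(\rho')$.

*Step 4: The part seen by the encoders.* Put $U(x)=F_{i(x)}(x)$, with $F_0=0$. The first term of (6) contributes $E[1_{\mathcal E}\sigma(U)]$. Call the randomness *regular* if

- $\|x-Y_{i(x)}\|\le R\ln^2n$ whenever $i(x)\ne0$, and
- $\|w\|\le\|\Gamma w\|_\infty\le\|w\|\ln n$ for all $w=\Phi_i(x)-\Phi_i(x')$ with $x,x'\in S$ and $1\le i\le n$.

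The first condition holds if all ratios $\tau_i/\tau_0$ exceed $e^{-\ln^2n}$. The second concerns $n^{O(1)}$ Gaussian vectors and fails for each with probability at most $e^{-c\ln^2n}$. So, given any codebook, regularity fails with probability at most $n^{-2}$.

Let $\mathcal G\subset\mathcal E$ be the event that, in addition, the randomness is regular and no encoder is revealing. Then $\Pr(\mathcal E\setminus\mathcal G)\le2n^{-2}$. As $U=O(n^{1/4})$, the contribution of $\mathcal E\setminus\mathcal G$ is $o(\varepsilon)$.

Let $k_j$ be the number of letters, other than the erasure, that encoder $j$ takes on $T$. We claim that
$$
E[1_{\mathcal G}k_j]=O(t\delta_j^{-d}).\tag{7}
$$
Split $T$ into $O(\delta_j^{-d})$ pieces of diameter at most $\delta_j\le R$, and let $c$ be a point of one piece. If index $i$ is chosen anywhere on this piece, then
$$
\frac{\tau_i}{e^2K_i(c)}\le\frac{\tau_{i'}}{K_{i'}(c)}\qquad\text{for all }i'\ne i.
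$$
Given the codebook, this has probability at most $e^2\psi_i(c)$.

Under regularity, (1) shows that the part of the piece assigned to $i\ge1$ has an image under $\Gamma\Phi_i$ of $\ell_\infty$-diameter $O(\delta_j^\beta(\ln n)^{r-1})$. This is at most $1/m$ times the grid side. Averaged over the shift, the image meets at most $(1+1/m)^m\le e$ cubes. The piece therefore contributes at most $e^3h(c)\le e^3t$, proving (7).

The encoders induce nested partitions of $S$. Put $\Lambda'=(R/\rho')^{r/2-1}\le n^{\gamma r}\Lambda$. On $\mathcal G$, inequality (3) shows that $U$ oscillates by $\lesssim\Lambda'\delta_j/t$ on each cell of partition $j$.

Let $U_j$ be the minimum of $U$ on that cell, and put $U_{-1}=0$. Then $U_j-U_{j-1}$ is constant on the cells of partition $j$, has size $\lesssim\Lambda'\delta_j/t$, and vanishes on all but $k_j$ cells. No encoder is revealing, so on $\mathcal G$
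$$
\sigma(U)\lesssim\frac{\Lambda'}t\Big[\sum_{j=0}^J\delta_j\Delta(k_j)+\delta_J\,\mu\{x\in T:i(x)\ne0\}\Big].
$$
Using (7), Jensen's inequality, $h\le t$ on $T$, and $\delta_J\le4\varepsilon/\Lambda$, we obtain
$$
E[1_{\mathcal G}\sigma(U)]\lesssim n^{\gamma r}\Big[\varepsilon+\sum_{j=0}^J\Lambda\delta_j\frac{\Delta(t\delta_j^{-d})}{t}\Big].\tag{8}
$$

*Step 5: The exponents.* Write $\Lambda\delta_j=u\varepsilon$, so that $1\le u\le v\le2\sqrt n$. It remains to show that $\Delta(t\delta_j^{-d})/t=O(1/u)$. The left side decreases in $t$, and $t\ge h_0/128$.

Suppose $p<4$. It suffices to take $t=1$. Here $\alpha_p=1+1/r$ and $d\ge2+2/r$, so $r(d-1)\ge4$. Also $(R/\rho)^d\le\max(1,n^{1/r}u^{1-d})$. Therefore
$$
\delta_j^{-d}\le\max\big(n^{1+1/r}u^{-d},\ n^{3/2}u^{-1-r(d-1)/2}\big)=O(n^{3/2}u^{-3}),
$$
where the first term is bounded using $u^2\le4n$. This gives
$$
\Delta(\delta_j^{-d})=O(u^{-3/2}+n^{-1/8}u^{-3/4})=O(1/u).
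$$

Suppose $p\ge4$. Here $d\ge5/2$, $\Lambda=1$ and $h_0\ge\frac12n^{-1/4}u^{1/2}$, so it suffices to take $t=n^{-1/4}u^{1/2}$. Then $t\delta_j^{-d}\le nu^{-2}$, and
$$
\Delta(nu^{-2})\le2n^{-1/4}u^{-1/2}=2t/u.
$$

In both cases (8) is $\lesssim n^{\gamma r}\varepsilon$. Summing over $l$ proves (4). ∎

## V. General metric spaces

We prove the first part of Theorem 2. An exhaustion argument of Vitali type finds a radius at which the difference between $P$ and $Q$ is visible. We work on the support of $\mu$ and write $B(x,r)$ for closed balls. Compressibility gives
$$
\mu\{x:\mu(B(x,r))<t\}\le t(2/r)^d,\qquad 0<r\le2.\tag{9}
$$

Choose $a<a'<5/(4d)$. Put $J=\lfloor(a'-a)\log_8n\rfloor$ and $r_j=8^{-j}n^{-a}$. For $1\le j\le J$ define
$$
K_j(x,y)=\Big(1-\frac{\operatorname{dist}(x,y)}{r_j}\Big)_+,
$$
$$
\theta_j(x)=\int\frac{K_j(x,y)}{\mu(B(y,2r_j))}\,\mu(dy),\qquad
g_j(y)=\frac{|\sigma(K_j(\cdot,y))|}{\mu(B(y,2r_j))}\le1.
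$$
If $y\in B(x,r_j)$, then $B(y,2r_j)\supset B(x,r_j)$. Thus the weight $1/\mu(B(y,2r_j))$ has integral at most one over $B(x,r_j)$. Consequently $0\le\theta_j\le1$, and $\theta_j$ is $2/r_j$-Lipschitz. Moreover,
$$
2\theta_j(x)\ge\frac{\mu(B(x,r_j/2))}{\mu(B(x,r_{j-1}/2))}.
$$
The product of these ratios telescopes. By (9), it is at least $n^{-3}$ outside a set of mass $o(1)$. Outside that set, the inequality of arithmetic and geometric means gives $\sum_j\theta_j\ge\frac12Jn^{-3/J}\ge cJ$ for a constant $c>0$.

Under the alternative, Kantorovich duality for the metric $\min(1,n^a\operatorname{dist})$ gives an $n^a$-Lipschitz function $f$ with values in $[0,1]$ and $\sigma(f)\ge\eta/3$. Put $\tau=J^{-2/3}$ and $f_j=f\prod_{i\le j}(1-\tau\theta_i)$. Then $\mu(f_J)\to0$.

The Lipschitz constant of $f_{j-1}$ is at most $(8^{-j}+\tau)/r_j$. Replacing $f_{j-1}(x)$ by $f_{j-1}(y)$ inside the integral defining $\theta_j$ gives
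$$
\sigma(f_{j-1}\theta_j)\le\mu(g_j)+8^{-j}+\tau.
$$
Since $f=f_J+\tau\sum_jf_{j-1}\theta_j$, we get
$$
\eta/3\le o(1)+\tau\sum_j\mu(g_j).
$$
For large $n$, some $j$ therefore has $\mu(g_j)\ge1/J$. By (9), the set
$$
A=\Big\{y:\ g_j(y)\ge\frac1{3J},\quad \mu(B(y,2r_j))\ge\frac{r_j^d}{3J}\Big\}
$$
has mass at least $1/(3J)$.

Draw $Y_1,\dots,Y_n$ from $\mu$, and let $N_i$ count the codewords in $B(Y_i,2r_j)$. Let $\Psi$ output $i$ with probability $K_j(x,Y_i)/N_i$, and an erasure otherwise. These probabilities sum to at most one, because codewords within $r_j$ of $x$ are within $2r_j$ of each other.

Given $Y_i\in A$, Markov's inequality gives $N_i\le2+2n\mu(B(Y_i,2r_j))$ with probability at least $1/2$. In that case $|\Psi\sigma(i)|\gtrsim\min(1/n,r_j^d)$. With probability at least $1/(12J)$ this happens for at least $n/(12J)$ indices, and then
$$
\sum_{i=1}^n|\Psi\sigma(i)|\gtrsim\min(1,n^{1-a'd}).
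$$
The right side exceeds $\Delta(n)=2n^{-1/4}$ by a positive power of $n$, so $\Psi$ is revealing. It remains to draw $\lceil\ln^2n\rceil$ codebooks for every $j$ and apply Lemma 3. ∎

## VI. Differences that pairs cannot see

The lower bounds need a local difference between $P$ and $Q$ that is almost invisible in a pair of observations. We construct it on the finite torus $G=(2^{-J}\mathbb Z/2\mathbb Z)^N$, with the quotient $\ell_p$ distance, $p>2$.

A *pattern* is the law of a pair $(X,U)$ in $G\times\{\pm1\}$ with $EU=0$. Its *autocorrelation* is the signed measure $A=E[UU'\delta_{X-X'}]$, where $(X',U')$ is an independent copy. A pattern is *pure* if any two atoms of opposite sign differ by $1$ in some coordinate.

Let $\pi$ be uniform on the vectors with exactly $2\cdot4^J$ nonzero coordinates, each equal to $\pm2^{-J}$. These vectors have length at most $2\cdot2^{-J(1-2/p)}$.

The next lemma makes a long displacement look like these short ones. The underlying obstruction to embedding $\ell_p$ in Hilbert space is familiar from metric cotype [15]. Here we need an exact identity with few atoms.

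**Lemma 5.** *Fix an integer $q\ge1$. For large $J$ there are $N=O(J^34^J)$ and a random pattern with at most $J^{O(1)}$ atoms, all of length $O(J)$, that is pure with probability at least $J^{-O(1)}$ and satisfies*
$$
EA=c^q(\delta_0-\pi)^{*q}\qquad\text{for some }0<c\le1/2.
$$

*Proof.* We first take $q=1$. At the end we apply a uniformly random signed permutation of the coordinates, so only the orbit of each difference matters. Represent the orbit of $x$ by the monomial $\prod_iu_{|x_i|}$, with $u_0=1$. An autocorrelation then becomes a polynomial. Adding independent vectors on disjoint coordinates, and multiplying their signs, multiplies the polynomials.

Put
$$
a_j=(u_{2^{-j}})^{2\cdot4^j},\qquad b_j=(u_{2^{-j-1}})^{2\cdot4^j}.
$$
Then $a_{j+1}=b_j^4$, and $a_J$ represents $\pi$. Call the following polynomials *basic*:
$$
1-a_j\quad(0\le j\le J),\qquad 1-b_j,\quad(1-b_j)^2,\quad3-4b_j+a_j\quad(0\le j<J).
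$$
They are respectively $2,2,4,8$ times the polynomial of a pattern with at most four atoms. The first two come from dipoles $\frac12(\delta_0-\delta_x)$, the third from two dipoles on disjoint coordinates, and the fourth from $\frac14(\delta_0-2\delta_x+\delta_{2x})$.

Write $f\preceq g$ if $g-f$ is a nonnegative combination of basic polynomials multiplied by monomials in the $a_j,b_j$. Direct expansion gives
$$
(1-a_{j+1})-(1-a_j)a_{j+1}=(3-4b_j+a_j)a_{j+1}+(1-b_j)^2(1+2b_j+3b_j^2+4b_j^3).
$$
Iterating, $(1-a_j)a_{j+1}\cdots a_J\preceq1-a_J$. Telescoping the product $a_j\cdots a_J$ in its two orders yields
$$
1-a_j\preceq1-a_j\cdots a_J=\sum_{i=j}^J(1-a_i)a_{i+1}\cdots a_J\preceq(J+1)(1-a_J).
$$
We also have
$$
(1-b_j)^2\preceq1-b_j\preceq1-a_{j+1},\qquad 3-4b_j+a_j\preceq4(1-b_j).
$$
Summing over all basic $f$ gives an identity
$$
\sum_ff+\sum_{f,w}c_{f,w}\,wf=K(1-a_J),\qquad c_{f,w}\ge0,\quad\sum_{f,w}c_{f,w}=O(J^3),
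$$
with $K>0$. Each monomial $w$ is a product of distinct $a_i$ and at most three factors $b_j$. It describes a vector with $O(4^J)$ nonzero coordinates and length $O(J)$, and it is a square in the variables $u$.

Choose a positive integer $k=O(J^3)$ with $k\ge2\sum c_{f,w}$. The uniform distribution on $k+1$ disjointly supported vectors of type $\sqrt w$, all with sign $+$, has polynomial $(1+kw)/(k+1)$. Rewrite the identity as
$$
\sum_f\Big(1-\frac1k\sum_wc_{f,w}\Big)f+\sum_{f,w}c_{f,w}\Big(w+\frac1k\Big)f=K(1-a_J).
$$
Every term is now a nonnegative multiple of the polynomial of a pattern with $O(J^3)$ atoms on $O(J^34^J)$ coordinates. The multipliers sum to $O(J^3)$, and the dipole belonging to $1-a_0$ has multiplier at least one.

Choose a pattern with probability proportional to its multiplier, and apply the signed permutation. Then $EA=c(\delta_0-\pi)$, and $c\le1/2$ because $\|A\|_1\le1$.

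For general $q$, convolve $q$ independent copies of this random pattern, multiplying signs. With probability at least $J^{-O(1)}$, all of them are dipoles of type $a_0$ with disjoint supports. Their convolution is then pure. ∎

## VII. No test can do better

We prove the lower bounds in both theorems. First let $2<p\le4$ and $\theta=p/2-1$. Fix an integer $H\ge1$ and put
$$
I=\lceil(H+3)/p\rceil,\qquad M=\lceil(4n)^{1/H}\rceil,\qquad b=M^{1/d},\qquad\kappa=M^I,
$$
$$
B=\lceil b^{\theta/2}\rceil,\qquad q=\lceil2dI/\theta\rceil.
$$
For $1\le i\le I$ apply Lemma 5 with $J=\lceil ip\log_4b\rceil$, obtaining $G_i$, $\pi_i$ and $A_i$. Define the noise distribution
$$
\nu_i=\Big(\frac1B\sum_{k=0}^{B-1}\pi_i^{*k}\Big)^{*q}.
$$
The diameter of $G_i$ is $\lesssim b^i$, and a vector drawn from $\nu_i$ has length $O(b^{-(i-1/2)\theta})$. The sum in $\nu_i$ telescopes against $\delta_0-\pi_i$, so
$$
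\|EA_i*\nu_i\|_1\le B^{-q}\le M^{-I}.\tag{10}
$$
We embed each torus coordinate in the plane by $x\mapsto(\cos\pi x,\sin\pi x)$. This increases distances by at most a constant factor.

*Step 1: The sources.* The leaves of an $M$-ary tree of height $H+I$ are called *sites*. An *$i$-block* consists of the $M^i$ sites below a node of height $i$. The $M^H$ different $I$-blocks are called *cells*. Each block gets its own coordinate vector. A site has the *address* $\sum_{i=0}^{H+I-1}b^ie_i$, where $e_i$ is the vector of its $i$-block.

Make the following independent choices. For $1\le i\le I$, each $i$-block receives a uniform translation $Z_i\in G_i$. Each site receives

- a fair sign $\varsigma$;
- one random pattern on each $G_i$;
- a tree of depth $I$ with $\lceil M^\theta\rceil$ children per node, whose nodes at depth $i$ carry independent vectors from $\nu_i$.

To draw a point from a site, draw $(X_i,U_i)$ independently from its patterns. Choose a uniform path in its tree, with vectors $\xi_1,\dots,\xi_I$. The point is
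$$
\big(\text{address},\ Z_1+X_1+\xi_1,\ \dots,\ Z_I+X_I+\xi_I\big).
$$
Under hypothesis 0 its label is an independent fair sign. Under hypothesis 1 its label is $\varsigma U_1\cdots U_I$.

A site is *pure* if all its patterns are, which has probability $p_0\gtrsim1$. We now make pure sites carry almost all the mass. Give them weight $w=1$, and give other sites weight $w=(\ln n)/p_0$. Change the joint law of the patterns at each site by a density proportional to $w^{-2}e^{w/\kappa}$. Each site emits a Poisson number of points with mean $w/\kappa$. For large $n$,
$$
1\le w\lesssim1,\qquad E[w\,1\{\text{not pure}\}]\le e/\ln n,\qquad Ew\le2.\tag{11}
$$
Given that a site emits exactly two points, the Poisson likelihood cancels the change of density. Its patterns then have their original independent laws.

*Step 2: One cell.* Let $\Pi_0$ and $\Pi_1$ be the two laws of the labelled multiset emitted by a cell. Condition on the numbers of points at its sites. If all are at most one, the signs $\varsigma$ make the two laws equal. The probability that one site emits at least three points, or that two sites emit at least two each, is $\lesssim\kappa^{-2}$.

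In the remaining case exactly one site emits two points. Let $i\in\{0,\dots,I\}$ be maximal such that its $i$-block emits no other point. A given value of $i$ occurs with probability $\lesssim M^{i+1}/\kappa^2$. We claim that the two conditional laws are then at $\ell_1$-distance $O(M^{-i\theta})$.

This is trivial for $i=0$. For $i\ge1$, condition also on the two paths, on the site's variables at levels other than $i$, and on all other points of the cell. The paths share their node at depth $i$ with probability at most $M^{-i\theta}$. Otherwise $\xi_i$ and $\xi_i'$ are independent with the symmetric law $\nu_i$.

No other observed point involves $Z_i$. Hence the two locations in $G_i$ carry information only through their difference. Because of $\varsigma$, the two labels carry information only through their product. The conditional distance is therefore
$$
\big\|E[U_iU_i'\,\delta_{X_i-X_i'+\xi_i-\xi_i'}]\big\|_1=\|EA_i*\nu_i*\nu_i\|_1\le M^{-I}
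$$
by (10). This proves the claim. Since $\theta\le1$,
$$
\lambda:=\|\Pi_0-\Pi_1\|_1\lesssim\kappa^{-2}\sum_{i=0}^IM^{1+i(1-\theta)}\lesssim M^{1-Ip/2}\le M^{-(H+1)/2}.\tag{12}
$$

*Step 3: Masking.* We hide the remaining difference behind heavy atoms, an idea from discrete closeness testing [16], [17]. By (11), the number $X$ of points in a cell satisfies $E(\ln n)^X\le n^4$. Thus $X$ exceeds $s=\lceil6\ln n/\ln\ln n\rceil$ with probability at most $n^{-2}$.

Under both hypotheses, replace each cell independently, with probability $1/\ln n$, by a *mask*. A mask selects a labelled multiset $z$ with $1\le|z|\le s$, with probability proportional to $|\Pi_0(z)-\Pi_1(z)|$. It puts Poisson intensity one on each location of $z$, counted with multiplicity, and uses fair labels. If all these differences vanish, masks are unnecessary.

A mask that has selected $z$ emits exactly $z$ with probability at least $(2e)^{-s}$. The new cell laws therefore satisfy, for $|z|\le s$,
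$$
\Pi_0'(z)\ge\frac{|\Pi_0(z)-\Pi_1(z)|}{\lambda(2e)^s\ln n}.
$$
Their squared Hellinger distance is at most
$$
\sum_z\frac{(\Pi_0'(z)-\Pi_1'(z))^2}{\Pi_0'(z)+\Pi_1'(z)}\le\lambda^2(2e)^s\ln n+2n^{-2}=o(M^{-H}),
$$
by (12) and $(2e)^s=n^{o(1)}$. The $M^H$ cells are independent, so the total variation distance between the complete data sets tends to zero.

Let $P$ and $Q$ be the normalized intensities of the points labelled $+$ and $-$. Every pattern has mean sign zero, so the two total intensities are equal, and each is at least $M^H/2\ge2n$. With probability $1-o(1)$ we can thus extract $n$ iid observations from each of $P$ and $Q$. Hence every test based on such samples has sum of errors at least $1-o(1)$.

*Step 4: Separation.* Under hypothesis 0 we have $P=Q$. Consider hypothesis 1. By (11) and $s/\ln n\to0$, the fraction of the mass in masks and impure sites tends to zero in probability.

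A point labelled $+$ at an unmasked pure site has $\ell_\infty$-distance at least one from every point labelled $-$. For another site this follows from the addresses. Within the same site, the two points are almost antipodal on one circle, because the noise is $o(1)$. So for each fixed $\eta<1$, the pair is $(1,\eta)$-separated in $\ell_\infty$ with probability $1-o(1)$.

*Step 5: Compressibility.* The following bounds hold in $\ell_p$ for every realization, when $n$ is large.

For $1\le i\le H+I$, the unmasked points of an $i$-block have diameter $\lesssim b^{i-1}$. Indeed, they share all translations at levels $i$ and above, and the lower tori have diameter $\lesssim b^{i-1}$. They fit in one ball of radius $b^i$. For $i>I$ the masks in the block fit in that ball too. At smaller radii we cover the at most $sM^H$ mask points individually.

For $0\le i\le I$, group the unmasked points by site, by the atoms $X_1,\dots,X_I$, and by the node at depth $i$. There are $\lesssim M^{H+I+i\theta}$ groups. Each has diameter $O(b^{-(i+1/2)\theta})$ and fits in a ball of radius $b^{-i\theta}$. For $i=I$ the groups are single points.

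At each of these radii $D$ we have used $\lesssim(b^{H+I}/D)^d$ balls. Consecutive radii differ by a factor at most $b$, one ball suffices at the largest radius, and the cover at the smallest lists all points. Since $b^d=M$ absorbs the logarithmic factors, $(b^{H+I+2}/D)^d$ balls suffice for every $D\le b^{H+I+2}$.

Divide all coordinates by $b^{H+I+2}$. The pairs become $d$-compressible, and their separation becomes
$$
n^{-(H+I+2)/(Hd)+o(1)}.
$$
As $H\to\infty$, the ratio $(H+I+2)/H$ tends to $1+1/p$. Since $(\varepsilon,\eta)$-separation implies $W\ge\eta\varepsilon$, we get $\varepsilon_n\ge n^{-\alpha_p/d-o(1)}$ for $2<p\le4$.

*Step 6: The other cases.* For $4<p\le\infty$ use the construction for $p=4$. Its covering bounds remain valid because the norm decreases with $p$, and separation was proved in $\ell_\infty$. Finite-dimensional $\ell_p$ spaces embed isometrically in $L_p[0,1]$, and finite-dimensional $\ell_\infty$ spaces embed isometrically in $C[0,1]$. This also proves the second part of Theorem 2.

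For $1\le p\le2$ take $I=\lceil(H+3)/2\rceil$ and omit the tori. Every site has weight one and two equally likely points: its address, and its address plus a new coordinate vector. Under hypothesis 1 their labels are $\varsigma$ and $-\varsigma$. The cell laws agree unless some site emits at least two points, so $\lambda=O(1/\kappa)\le M^{-(H+1)/2}$. Steps 3–5 apply, with radius one as the smallest radius, and give the exponent $3/(2d)$.

Finally, take two points at distance $2^{-1/d}$. The masses $(1/2,1/2)$ cannot be distinguished from $(1/2+c/\sqrt n,1/2-c/\sqrt n)$ with errors $1/3$ when $c$ is small. Thus $\varepsilon_n\ge c'n^{-1/2}$, completing the proof of Theorem 1. ∎

## VIII. Discussion

For $d\ge3$, Theorem 1 says that detecting Wasserstein distance $\varepsilon$ takes about $\varepsilon^{-2d/3}$ observations if $p\le2$, about $\varepsilon^{-dp/(p+1)}$ if $2\le p\le4$, and about $\varepsilon^{-4d/5}$ if $4\le p<\infty$. In this range of dimensions, a distortion function replaces known bins without loss in the exponent exactly when $p\le2$. All three sample sizes are polynomially smaller than the $\varepsilon^{-d}$ obtained from the empirical Wasserstein distance.

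The second transition reflects a change in the code. For $p<4$ the codewords together serve nearly all the mass, and the limitation is the distortion of the Mazur map. For $p\ge4$ the encoders at fine scales may erase most observations and describe only those that fall very close to a codeword.

The power $4/5$ has appeared before. Diakonikolas, Kane and Nikishkin [18] found it for closeness testing with respect to $k$ unknown intervals on the line. Their lower bound also makes pairs of observations uninformative, using the order of the line where we use the norm.

We have determined exponents only, and have not optimized logarithmic factors or running time. Our tests follow the principle of [1], but compare the compressed samples with the statistic of [9] in place of information divergence. The lower bounds use polynomially many coordinates and do not apply in a fixed ambient dimension. For the supremum norm we have settled the excess distortion problem, but we do not determine the Wasserstein exponent.

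## References

[1] P. Harremoës, "Testing goodness-of-fit via rate distortion," arXiv:0903.5426, 2009.

[2] S. Deng, W. Li, and X. Wu, "Wasserstein identity testing," arXiv:1710.10457, 2017.

[3] K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld, "Sublinear time algorithms for earth mover's distance," *Theory Comput. Syst.*, vol. 48, 2011.

[4] B. Lee, I. Kim, and C. Park, "Minimax Wasserstein testing under differential privacy," arXiv:2610.14432, 2026.

[5] J. Weed and F. Bach, "Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance," *Bernoulli*, vol. 25, 2019.

[6] J. Wang, M. Chen, T. Zhao, W. Liao, and Y. Xie, "A manifold two-sample test study: Integral probability metric with neural networks," arXiv:2205.02043, 2022.

[7] E. Arias-Castro, B. Pelletier, and V. Saligrama, "Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension," arXiv:1607.08156, 2016.

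[8] X. Cheng and Y. Xie, "Kernel two-sample tests for manifold data," arXiv:2105.03425, 2021.

[9] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," in *Proc. SODA*, 2014.

[10] Y. Bartal and L.-A. Gottlieb, "Approximate nearest neighbor search for $\ell_p$-spaces ($2<p<\infty$) via embeddings," *Theoret. Comput. Sci.*, vol. 757, 2019.

[11] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[13] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni, "Locality-sensitive hashing scheme based on $p$-stable distributions," in *Proc. SoCG*, 2004.

[14] P. Indyk and N. Thaper, "Fast image retrieval via embeddings," in *Workshop on Statistical and Computational Theories of Vision*, 2003.

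[15] M. Mendel and A. Naor, "Metric cotype," *Ann. of Math.*, vol. 168, 2008.

[16] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing closeness of discrete distributions," *J. ACM*, vol. 60, 2013.

[17] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, 2011.

[18] I. Diakonikolas, D. M. Kane, and V. Nikishkin, "Optimal algorithms and lower bounds for testing closeness of structured distributions," in *Proc. FOCS*, 2015.
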